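# Minimal convex sums beyond Bernoulli margins: monotone counts and balanced binomial and Poisson portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the lower bound in the convex order for a sum of $d$ count variables with given margins and unknown dependence, when each margin has finite mean and a mass function that is nonincreasing on $\{1,2,\dots\}$. The dimension and the masses at zero are arbitrary, and the margins may all differ, so every Bernoulli Fréchet class is a special case. We prove that a minimal sum exists, give its distribution explicitly, and describe all the joint distributions that attain it. The monotonicity assumption cannot be relaxed for our formula to hold without further restrictions. The formula also holds for Poisson margins, and for binomial margins with a common success probability at most $1/2$, if no margin carries more than a quarter of the total mean. As applications we obtain sharp tail bounds for margins with monotone tails, and we extend Pebody's theorem on constant sums from three variables to any number.

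## 1 Introduction

This paper studies the least variable sum $S=X_1+\dots+X_d$ that can be formed from variables with values in $\mathbb N=\{0,1,\dots\}$ and given probability mass functions (pmfs) $f_1,\dots,f_d$. Variability is measured by the convex order. For $d=2$ the countermonotonic vector is the solution. For $d\ge3$ a smallest sum may fail to exist (Bernard, Jiang and Wang, 2014).

Fontana and Semeraro (2022, Proposition 5.2 and Theorem 5.1) solve the problem for Bernoulli margins with a common rational mean. The minimal sum is concentrated on the integers adjacent to its mean, and they attain it with a non-exchangeable pmf built from an ideal of polynomials. Bernard, Rüschendorf, Vanduffel and Yao (2017) construct a minimal vector for arbitrary Bernoulli means. Mutti and Semeraro (2023) describe all minimal vectors for symmetric Bernoulli margins, and Cossette, Marceau, Mutti and Semeraro (2025) do so for arbitrary means. Fontana and Semeraro (2026) extend the polynomial representation to unequal means.

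A parallel theory exists for decreasing densities (Wang and Wang, 2011, 2016; Jakobsons, Han and Wang, 2016). It does not give exact bounds for counts, since rounding the components can move the sum by an amount of order $d$. The convolution bounds of Blanchet, Lam, Liu and Wang (2020) are valid for discrete margins, but for $d\ge3$ the relevant sharpness results assume densities or mutual exclusivity. Outside the Bernoulli case, the exact solutions for counts that we are aware of concern mutually exclusive risks (Dhaene and Denuit, 1999) and margins that admit a constant sum, such as those of Pebody (2018).

Our main result, Theorem 3.1, solves the problem in every dimension for margins with finite means such that

$$f_i(1)\ge f_i(2)\ge f_i(3)\ge\cdots,\qquad i=1,\dots,d. \tag{M}$$

For $a\in\mathbb N^d$ write $|a|=\sum_ia_i$, and for $\ell\in\mathbb N$ set

$$\beta(\ell)=\max_{a\in\mathbb N^d,\ |a|\le \ell}\Big\{\ell-|a|-\sum_{i=1}^d\sum_{k=1}^{\ell-|a|}P(X_i\ge a_i+k)\Big\}. \tag{1.1}$$

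We prove that a minimal sum $S^*$ exists and that

$$P(S^*\le \ell)=\beta(\ell+1)-\beta(\ell). \tag{1.2}$$

Condition (M) holds for all Bernoulli and geometric laws, uniform laws on $\{0,\dots,m\}$, Poisson laws with mean at most $2$, and binomial laws $B(m,p)$ with $(m+1)p\le2$. It is preserved when the mass at zero is inflated or deflated. In contrast with the Bernoulli case, $S^*$ can take many values.

Our second result, Theorem 4.1, gives (1.2) for margins whose mode can be arbitrarily large. It covers Poisson margins, and binomial margins with a common $p\le1/2$, if each mean is at most $1/4$ of the total mean. It also covers sums of independent Bernoulli variables with arbitrary success probabilities at most $1/2$, with $1/10$ in place of $1/4$. In credit risk, these margins count the defaults in blocks of independent obligors, while the dependence between blocks is unknown.

The test functions behind (1.1) are those of the dual bounds of Embrechts and Puccetti (2006). The contribution here is to show that one lattice distribution attains all these bounds at once. Our argument is modelled on lexicographically optimal flows (Megiddo, 1974), with polynomials in an ideal playing the part of augmenting paths. The second result also uses the birth and death rates of Stein's method (see Brown and Xia, 2001).

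Section 2 sets up the algebraic framework and the lower bound. Section 3 proves the main theorem, and Section 4 treats binomial and Poisson margins. Section 5 describes the minimal pmfs and gives the applications. Section 6 lists what remains open.

## 2 Preliminaries and motivation

### 2.1 Notation

Let $d\ge2$ and let $f_1,\dots,f_d$ be pmfs on $\mathbb N$ with finite means $\mu_1,\dots,\mu_d$. We use the following notation.

- $\mathcal F=\mathcal F(f_1,\dots,f_d)$ is the class of pmfs on $\mathbb N^d$ with these margins. We also write $X\in\mathcal F$ for a vector with such a pmf, and $S$ for its sum.
- $\mu=\sum_i\mu_i$ and $\lambda=\max_i\mu_i$.
- $\mathbf e_i$ is the $i$-th unit vector, and inequalities between vectors are componentwise.
- $z^x=z_1^{x_1}\cdots z_d^{x_d}$, and $E[Y;A]=E[Y\mathbf 1_A]$.

A pmf in $\mathcal F$ with sum $S^*$ is *minimal* if $E[\phi(S^*)]\le E[\phi(S)]$ for every convex $\phi$ and every $X\in\mathcal F$. All these sums are integer valued and have mean $\mu$. It is therefore enough to consider $\phi(s)=(\ell-s)^+$ with $\ell\in\mathbb N$ (see Shaked and Shanthikumar, 2007, Section 3.A).

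### 2.2 The ideal of the class

Let $\mathcal I\subset\mathbb R[z_1,\dots,z_d]$ be the ideal of polynomials that vanish on the $d$ lines $\{z:z_j=1\text{ for all }j\ne i\}$, $i=1,\dots,d$. The following elementary statement describes the moves that preserve the margins, in the spirit of Diaconis and Sturmfels (1998).

**Proposition 2.1.** *A polynomial $\sum_xc_xz^x$ belongs to $\mathcal I$ if and only if all the univariate margins of the array $(c_x)$ are zero. A linear basis of $\mathcal I$ is given by the polynomials*

$$F_x(z)=z^x-1-\sum_{i=1}^d(z_i^{x_i}-1),$$

*where $x$ has at least two nonzero components.*

*Proof.* The restriction of the polynomial to the $i$-th line is the generating function of the $i$-th margin. This proves the first claim.

Each $F_x$ vanishes on the $d$ lines. Those listed are independent, because each contains a different monomial in two or more variables. Subtracting a combination of them from an element of $\mathcal I$ leaves a polynomial $c+\sum_iQ_i(z_i)$ with $Q_i(1)=0$. This vanishes on the $d$ lines only if it is zero. ∎

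For binary $x$, the $F_x$ have the form of the fundamental polynomials of Fontana and Semeraro (2022). We write $\equiv$ for congruence modulo $\mathcal I$, and set $D_i(k)=z_i^{k-1}-z_i^k$ for $k\ge1$. Since $F_x\equiv0$ for all $x$,

$$z^x-z^{x+\mathbf e_i}\equiv D_i(x_i+1). \tag{2.1}$$

### 2.3 The lower bound

**Proposition 2.2.** *Let $a\in\mathbb N^d$ and $\ell\in\mathbb N$, with $L=\ell-|a|\ge0$. For every $x\in\mathbb N^d$,*

$$(\ell-|x|)^+\ \ge\ L-\sum_{i=1}^d\min\{(x_i-a_i)^+,L\}. \tag{2.2}$$

*If $L=0$, equality holds exactly when $|x|\ge\ell$. If $L\ge1$, it holds exactly when $x$ is of one of the following types:*

- *type 1: $x\ge a$ and $|x|\le\ell$;*
- *type 2: $|x|\ge\ell$, and $x_i>a_i$ for exactly one $i$.*

*In particular, $E(\ell-S)^+\ge\beta(\ell)\ge(\ell-\mu)^+$ for every $X\in\mathcal F$.*

*Proof.* The case $L=0$ is clear, so let $L\ge1$. If some $x_i\ge a_i+L$, the right side of (2.2) is at most $0$, and equality holds exactly when $x$ is of type 2. Otherwise the right side equals $L-\sum_i(x_i-a_i)^+\le\ell-|x|$, and equality in (2.2) holds exactly when $x$ is of type 1. Every point of type 2 falls under the first case, and a point of type 1 that falls under the first case is also of type 2.

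Taking expectations in (2.2) gives $E(\ell-S)^+\ge\beta(\ell)$. The choices $a=0$ and $|a|=\ell$ give $\beta(\ell)\ge(\ell-\mu)^+$. ∎

**Definition 2.1.** The margins $f_1,\dots,f_d$ are *exact* if some $X\in\mathcal F$ satisfies $E(\ell-S)^+=\beta(\ell)$ for all $\ell\in\mathbb N$.

Such a vector is minimal by Proposition 2.2. Its sum satisfies (1.2), because $(\ell+1-S)^+-(\ell-S)^+=\mathbf 1_{\{S\le\ell\}}$.

**Remark 1.** Exactness passes to pointwise limits of the margins, when the limits are pmfs with finite means. Indeed, the attaining pmfs form a tight sequence, so a subsequence converges to a pmf with the limit margins. The function $(\ell-|x|)^+$ is bounded, and $\beta(\ell)$ is continuous in the margins.

## 3 Main results

We first work with arbitrary margins. The class $\mathcal F$ is closed and tight, hence compact in total variation. Minimize $P(S=0)$ over $\mathcal F$, then minimize $P(S=1)$ among the minimizers, and so on. The resulting compact sets are nested and nonempty, so they have a common element $f$. We fix this $f$ and a vector $X$ with pmf $f$.

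If $P(S<\ell)=0$, then $E(\ell-S)^+=0=\beta(\ell)$ by Proposition 2.2. We therefore fix $\ell$ with $P(S<\ell)>0$. Let $\mathcal C$ be the convex cone of polynomials generated by

- the elements of $\mathcal I$;
- the monomials $z^u$ with $|u|\ge\ell$;
- the polynomials $-z^x$ with $f(x)>0$.

Membership in $\mathcal C$ depends only on the class of a polynomial modulo $\mathcal I$.

**Proposition 3.1.** *If $f(x)>0$, $|x|<\ell$ and $|u|>|x|$, then $z^x-z^u\notin\mathcal C$.*

*Proof.* Otherwise $z^u+P_+-z^x-P_-\in\mathcal I$ for some polynomials $P_+,P_-$ with nonnegative coefficients, where all monomials of $P_+$ have degree at least $\ell$ and all exponents of $P_-$ lie in the support of $f$.

Add $\varepsilon$ times the coefficients of this polynomial to $f$. For small $\varepsilon>0$ the result is nonnegative, and it lies in $\mathcal F$ by Proposition 2.1. Mass is removed at $x$, and is added only at points whose sum exceeds $|x|$. Thus $P(S=k)$ does not increase for $k<|x|$, and strictly decreases for $k=|x|$. This contradicts the choice of $f$. ∎

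Define

$$R_i=\{k\ge1: D_i(k)\in\mathcal C\}.$$

Informally, $k\in R_i$ means that a little mass can be moved from $k$ to $k-1$ in the $i$-th margin without adding mass at any point with sum below $\ell$. We call $y\ge1$ an *entry* of $R_i$ if $y\notin R_i$ and $y+1\in R_i$. We call $k$ an *exit* of $R_i$ if $k\in R_i$ and $k+1\notin R_i$.

**Proposition 3.2.** *Let $f(x)>0$.*

1. *If $|x|>\ell$, then $x_j\in R_j\cup\{0\}$ for all $j$.*
2. *If $x_i+1\in R_i$, then $|x|\ge\ell$ and $x_j\in R_j\cup\{0\}$ for all $j\ne i$.*
3. *If $x_j$ is an entry of $R_j$, then $|x|=\ell$, and for all $i\ne j$ we have $x_i\in R_i\cup\{0\}$ and $x_i+1\notin R_i$.*

*In particular, the events $U_j=\{X_j\text{ is an entry of }R_j\}$ are almost surely disjoint.*

*Proof.* 1. If $x_j\ge1$, then $D_j(x_j)\equiv z^{x-\mathbf e_j}-z^x\in\mathcal C$.

2. By (2.1), $z^x-z^{x+\mathbf e_i}\in\mathcal C$, so $|x|\ge\ell$ by Proposition 3.1. If $j\ne i$ and $x_j\ge1$, then

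$$D_j(x_j)\equiv z^{x+\mathbf e_i-\mathbf e_j}-z^{x+\mathbf e_i}=z^{x+\mathbf e_i-\mathbf e_j}-z^x+(z^x-z^{x+\mathbf e_i})\in\mathcal C .$$

3. Since $x_j+1\in R_j$, part 2 gives $|x|\ge\ell$ and $x_i\in R_i\cup\{0\}$ for $i\neq j$. Since $x_j\notin R_j\cup\{0\}$, part 1 excludes $|x|>\ell$, and part 2 excludes $x_i+1\in R_i$ for $i\ne j$. ∎

The next proposition is the central step. It shows that monotonicity is needed only at the entries.

**Proposition 3.3.** *Assume that*

$$f_j(y)>f_j(k)\quad\text{whenever $y$ is an entry of $R_j$, $k>y$ and $f_j(k)>0$}. \tag{3.1}$$

*Then $E(\ell-S)^+=\beta(\ell)$.*

*Proof.* Let $a_i$ be the smallest element of $\mathbb N$ with $a_i+1\notin R_i$, so that $\{1,\dots,a_i\}\subseteq R_i$. Choose $x'$ with $f(x')>0$ and $|x'|<\ell$. By Proposition 3.2(2), $x_i'+1\notin R_i$ for all $i$. Hence $a$ is well defined, $a\le x'$, and $L=\ell-|a|\ge1$. We show that (2.2) is an equality on the support of $f$.

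Call a value $k$ of the $i$-th component *inner* if $a_i<k<a_i+L$.

*Step 1: no inner value $k\in R_i$ has $f_i(k)>0$.* Let $M$ be the sum of $f_j(y)$ over all $j$ and all inner entries $y$ of $R_j$. Let $M'$ be the analogous sum over inner exits.

Suppose that $f(x)>0$ and that $x_j$ is an inner entry. By Proposition 3.2(3), $x\ge a$ and $\sum_i(x_i-a_i)=L$. As $0<x_j-a_j<L$, some $i\ne j$ satisfies $0<x_i-a_i<L$. By the same proposition, $x_i$ is an inner exit. Since the events $U_j$ are disjoint,

$$M=P(\text{some $X_j$ is an inner entry})\le P(\text{some $X_i$ is an inner exit})\le M'.$$

On the other hand, $a_i+1\notin R_i$. So every inner $k\in R_i$ lies in a maximal interval of $R_i$ that is immediately preceded by an inner entry $y<k$. Different exits correspond to different entries. By (3.1), $M'>0$ would then imply $M'<M$. Therefore $M=M'=0$.

Finally, an inner $k\in R_i$ with $f_i(k)>0$ would give $M\ge f_i(y)>0$ by (3.1). This proves Step 1.

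*Step 2: no point $x$ of the support has $x_i\ge a_i+L$ and $x_j\ge a_j+L$ with $i\ne j$.* Suppose there is one. Exchange the $i$-th components of $x'$ and $x$, obtaining $u$ from $x'$ and $v$ from $x$. Let $w$ be the componentwise maximum of $v$ and $a$.

We have $u\ge a$ and $u_i\ge a_i+L$, so $|u|\ge\ell$. Likewise $w\ge a$ and $w_j\ge a_j+L$, so $|w|\ge\ell$. By (2.1),

$$z^v-z^w\equiv\sum_{r=1}^d\ \sum_{v_r<k\le a_r}D_r(k)\in\mathcal C .$$

It follows that

$$z^{x'}-z^u\equiv z^v-z^x=(z^v-z^w)+z^w-z^x\in\mathcal C,$$

which contradicts Proposition 3.1.

*Step 3: every point of the support is of type 1 or 2.* Let $f(x)>0$ with $x$ not of type 1. Then $|x|>\ell$, or $x_i<a_i$ for some $i$, in which case $x_i+1\in R_i$. In both cases Proposition 3.2 shows that $|x|\ge\ell$ and that $x_j\in R_j$ whenever $x_j>a_j$.

By Step 1, each such component satisfies $x_j\ge a_j+L$. There is at least one, because $|x|>|a|$, and at most one, by Step 2. So $x$ is of type 2.

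Taking expectations in (2.2) now gives $E(\ell-S)^+\le\beta(\ell)$. The reverse inequality is Proposition 2.2. ∎

**Theorem 3.1.** *Let $d\ge2$ and let $f_1,\dots,f_d$ be pmfs on $\mathbb N$ with finite means that satisfy* (M). *Then the margins are exact. The class $\mathcal F$ contains a minimal pmf, and its sum $S^*$ satisfies, for all $\ell\in\mathbb N$,*

$$P(S^*\le\ell)=\beta(\ell+1)-\beta(\ell),\qquad E(S^*-\ell)^+=\mu-\ell+\beta(\ell).$$

*Proof.* If the inequalities in (M) are strict, then (3.1) holds for every $\ell$ with $P(S<\ell)>0$, because entries are at least $1$. The pmf $f$ does not depend on $\ell$, so the margins are exact by Proposition 3.3.

In general, apply this to the pmfs $(1-\varepsilon)f_i(k)+\varepsilon2^{-k-1}$, and let $\varepsilon\to0$ using Remark 1. The last formula follows from $(s-\ell)^+=s-\ell+(\ell-s)^+$. ∎

**Remark 2.** Under (M), computing $\beta(\ell)$ only requires sorting. For fixed $L=\ell-|a|$, the expression in (1.1) equals

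$$L-\sum_iE\min\{X_i,L\}+\sum_i\sum_{k=1}^{a_i}P(k\le X_i<k+L).$$

For each $i$, the probabilities $P(k\le X_i<k+L)$ are nonincreasing in $k\ge1$. The best $a$ therefore selects the $\ell-L$ largest of them over all pairs $(i,k)$.

**Example 1.** For Bernoulli margins and $|a|<\ell$, the expression in (1.1) equals $\ell-|a|-\sum_{i:a_i=0}\mu_i\le\ell-\mu$. Hence $\beta(\ell)=(\ell-\mu)^+$, and $S^*$ is concentrated on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. This recovers the known Bernoulli bound.

**Example 2.** Let $d=3$ and $f_i(k)=2^{-k-1}$. Put $n=|a|$ and $L=\ell-n\ge1$. The expression in (1.1) is $L-(1-2^{-L})\sum_i2^{-a_i}$. Using $2^{-k}\ge1-k/2$ for $k\in\mathbb N$, we find that its value at $a=0$ is larger by at least $n(1/2-2^{-L})\ge0$. Thus $\beta(\ell)=(\ell-3+3\cdot2^{-\ell})^+$, and

$$P(S^*=2)=\tfrac38,\qquad P(S^*=3)=\tfrac7{16},\qquad P(S^*=k)=3\cdot2^{-k-1}\quad(k\ge4).$$

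**Example 3.** The choice $a=0$ is not always sufficient. Let $X_1$ be uniform on $\{0,\dots,4\}$, and let $X_2,X_3$ be Bernoulli with mean $3/5$. For $\ell=3$, the choice $a=0$ gives $0$, while $a=(0,1,1)$ gives $1/5$. The pmf with generating function

$$\tfrac15\,(z_2z_3+z_1z_2z_3+z_1^2z_2+z_1^3z_3+z_1^4)$$

has $E(3-S)^+=1/5$, and $E(\ell-S)^+=(\ell-\mu)^+$ for $\ell\ne3$. It is therefore minimal.

We close the section by showing that (M) cannot be relaxed in Theorem 3.1, even for one margin. The requirement $f_1(0)>0$ below only fixes the origin.

**Proposition 3.4.** *Let $f_1(0)>0$ and $f_1(k)<f_1(k+1)$ for some $k\ge1$. There is a finitely supported pmf $f_2$ satisfying* (M) *such that the margins $f_1,f_2$ are not exact.*

*Proof.* Let $G$ be the distribution function of $f_1$. Choose $c$ with $f_1(k)<c<f_1(k+1)$. Then choose $v>G(k)$ so close to $G(k)$ that $v-c<G(k-1)$ and $v+c<G(k+1)$.

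Let $V$ be uniform on $(0,1)$ and put $X_1=G^{-1}(V)$. Let $X_2$ be the number of points of $v+c\mathbb Z$ in $(V,1)$. Each positive value of $X_2$ has probability $c$, except the largest, which has probability at most $c$. So its pmf $f_2$ satisfies (M). The pair is countermonotonic, hence minimal (see Puccetti and Wang, 2015).

Let $n\ge2$ be the value of $X_2$ when $V$ is just below $v$, and put $\ell=k+n$. The support contains a point $(k',n)$ with $k'<k$, and the points $(k+1,n-2)$ and $(k+1,n)$. If the margins were exact, all three would give equality in (2.2) for a maximizer $a$ of (1.1).

The first two points have sum below $\ell$. Hence $L\ge1$ and both are of type 1, so $a\le(k-1,n-2)$. The third has sum $\ell+1$ and exceeds $a$ in both components. It is of neither type, a contradiction. ∎

## 4 Binomial and Poisson margins

Suppose now that each $f_j$ is the pmf of a finite sum $W=\sum_rB_r$ of independent Bernoulli variables with means $p_r\in(0,1/2]$. The number of terms and their means may depend on $j$. With $q_r=1-p_r$, define on the support of $f_j$

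$$b_j(k)=E\Big[\sum_rp_r(1-B_r)\,\Big|\,W=k\Big],\qquad \delta_j(k)=E\Big[\sum_rq_rB_r\,\Big|\,W=k\Big],$$

and set both equal to zero elsewhere. Let $\tau_j=b_j+\delta_j$. Then $\delta_j(0)=0$ and, for $k$ in the support,

$$\delta_j(k)-b_j(k)=k-\mu_j,\qquad b_j(k)f_j(k)=\delta_j(k+1)f_j(k+1),\qquad \mu_j\le\tau_j(k)\le\mu_j+k. \tag{4.1}$$

Indeed, both sides of the second identity equal $\sum_rp_rq_rP(W-B_r=k)$, and $\tau_j(k)=\mu_j+E[\sum_r(q_r-p_r)B_r\mid W=k]$.

We keep the objects $f,X,\ell,R_j,U_j$ of Section 3.

**Proposition 4.1.** *Let $K$ be a constant such that $\max\{\sum_ib_i(X_i),\sum_i\delta_i(X_i)\}\ge K$ almost surely. Then*

$$\sum_{j=1}^d\ \sum_{y\text{ entry of }R_j}\big(K-\tau_j(y)\big)f_j(y)\le0. \tag{4.2}$$

*Proof.* We abbreviate $b_j(X_j)$ to $b_j$, and similarly for $\delta_j$ and $\tau_j$. Let

$$A=\{S>\ell\}\cup\bigcup_i\{X_i+1\in R_i\}.$$

By Proposition 3.2, $S\ge\ell$ on $A$. Clearly $S\le\ell$ on $A^c$. The same proposition shows that, on $A$, the condition $X_j\notin R_j\cup\{0\}$ forces $U_j$ to occur. Therefore

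$$E[\delta_j;A]\le E[\delta_j;X_j\in R_j]+E[\delta_j;U_j].$$

The events $\{X_j+1\in R_j\}$ and $U_i$, $i\ne j$, are almost surely disjoint subsets of $A$. Therefore

$$E[b_j;A]\ge E[b_j;X_j+1\in R_j]+\sum_{i\ne j}E[b_j;U_i].$$

The first terms on the two right sides are equal by (4.1). Subtracting and summing over $j$ gives

$$E[S-\mu;A]\le\sum_jE\Big[\tau_j-\sum_ib_i\,;U_j\Big].$$

The left side is at least $(\ell-\mu)^+\sum_jP(U_j)$. For $\ell\ge\mu$ this follows from $S\ge\ell$ on $A$. For $\ell<\mu$ it follows from $E[S-\mu;A]=E[\mu-S;A^c]\ge0$.

On $U_j$ we have $S=\ell$, so $\sum_ib_i+(\ell-\mu)^+=\max\{\sum_ib_i,\sum_i\delta_i\}\ge K$. Hence $\sum_jE[\tau_j-K;U_j]\ge0$, which is (4.2). ∎

For binomial margins $B(m_j,p)$ with $q=1-p$, we have $b_j(k)=p(m_j-k)$ and $\delta_j(k)=qk$. Since $q\sum_ib_i+p\sum_i\delta_i=q\mu$, inequality (4.2) holds with

$$K=q\mu,\qquad \tau_j(y)=pm_j+(q-p)y. \tag{4.3}$$

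**Proposition 4.2.** *Let the margins be $B(m_j,p)$ with $0<p\le1/2$, and assume $m:=\max_jm_j\le\mu$. Then some $X\in\mathcal F$ has sum in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$, and the margins are exact.*

*Proof.* If $p=1/2$ and $m=\mu$, then $\sum_jm_j=2m$. Say $m_1=m$. Take $X_2,\dots,X_d$ independent and put $X_1=m-\sum_{j\ge2}X_j$.

In all other cases we use the pmf $f$ of Section 3. By (4.3), $\tau_j(y)\le qm_j\le K$ for $y\le m_j$, and $\tau_j(y)<K$ for $y<m_j$. So (4.2) shows that $R_j$ has no entry below $m_j$, for any $\ell$ with $P(S<\ell)>0$.

Suppose that the support of $f$ contains $x'$ and $x$ with $|x'|<\ell<|x|$. Choose $j$ with $x_j>x_j'$. Proposition 3.2 gives $x_j'+1\notin R_j$ and $x_j\in R_j$, so $R_j$ has an entry below $x_j\le m_j$. This is impossible. Hence $S$ is concentrated on at most two consecutive integers.

In both cases $E(\ell-S)^+=(\ell-\mu)^+$ for all $\ell\in\mathbb N$, and exactness follows from Proposition 2.2. ∎

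**Theorem 4.1.** *The conclusions of Theorem 3.1 hold in each of the following cases.*

1. *The margins are $B(m_j,p)$ with a common $p\in(0,1/2]$, and $\max_j\mu_j\le\mu/4$.*
2. *The margins are Poisson, and $\max_j\mu_j\le\mu/4$.*
3. *Each margin is the law of a finite sum of independent Bernoulli variables with means in $(0,1/2]$, and $\max_j\mu_j\le\mu/10$.*

*Proof.* Recall that $\lambda=\max_j\mu_j$. Case 2 follows from case 1 and Remark 1, by approximating the $j$-th margin with $B(\lceil n\mu_j/\lambda\rceil,\lambda/n)$ as $n\to\infty$. In case 1, Proposition 4.2 allows us to assume $\lambda/p=\max_jm_j>\mu$, so that $p<1/4$.

Fix $\ell$ with $P(S<\ell)>0$. Set $t=\mu-\lambda$ in case 1, and $t=\mu/2-\lambda$ in case 3. We claim that

$$\sum_j\ \sum_{y\text{ entry of }R_j}(t-y)f_j(y)\le0. \tag{4.4}$$

In case 1 this follows from (4.2) and (4.3), because

$$K-\tau_j(y)\ge q\mu-\lambda-(q-p)y=(q-p)(t-y)+p(\mu-2\lambda)\ge(q-p)(t-y).$$

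In case 3, (4.1) gives $\sum_i\tau_i(X_i)\ge\mu$. We may thus take $K=\mu/2$, and then $K-\tau_j(y)\ge t-y$.

By Proposition 3.3 it is enough to verify (3.1). Suppose it fails at an entry $y$ of $R_j$. The pmf of a sum of independent Bernoulli variables is strictly log-concave on its support, by Newton's inequalities, and its modes differ from its mean by at most $1$ (Darroch, 1964). So $y$ lies strictly below the largest mode of $f_j$. This gives $f_j(y)\ge f_j(0)$ and $1\le y\le\lambda$. In particular $\lambda\ge1$ and $t\ge3\lambda\ge3$. From (4.4),

$$(t-\lambda)f_j(0)\le(t-y)f_j(y)\le\sum_iE(X_i-t)^+.$$

For $x>t\ge3$ we have $x-t\le e^{x-t-1}\le0.4\,e^{-t}(e^x-1)$. Moreover, by convexity and $\lambda\ge1$,

$$E[e^{X_i}]-1\le e^{(e-1)\mu_i}-1\le\frac{\mu_i}{\lambda}\big(e^{(e-1)\lambda}-1\big)\le\mu_ie^{(e-1)\lambda}.$$

Combining these estimates,

$$(t-\lambda)f_j(0)\le0.4\,\mu\,e^{(e-1)\lambda-t}. \tag{4.5}$$

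In case 1, $\log(1-p)\ge-1.2p$ because $p<1/4$. The left side of (4.5) is then at least $0.5\,\mu e^{-1.2\lambda}$. The right side is at most $0.4\,\mu e^{-1.28\lambda}$, because $t\ge3\lambda$.

In case 3, $\log(1-p_r)\ge-1.4p_r$. The left side is then at least $0.3\,\mu e^{-1.4\lambda}$. The right side is at most $0.4\,\mu e^{-2.28\lambda}\le0.2\,\mu e^{-1.4\lambda}$, because $t\ge4\lambda$ and $\lambda\ge1$.

In both cases (4.5) is impossible, so (3.1) holds. ∎

**Corollary 4.1.** *If $d\ge4$ and all margins are equal to the same binomial law, or to the same Poisson law, then $\mathcal F$ contains a minimal pmf, whatever the parameters.*

*Proof.* The degenerate cases are trivial. Otherwise apply Theorem 4.1, after replacing each $X_i$ by $m-X_i$ if the law is $B(m,p)$ with $p>1/2$. This reflection preserves minimality. ∎

## 5 Minimal pmfs and applications

### 5.1 The safest dependence structures

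For each $\ell$ choose a maximizer $a^\ell$ in (1.1). Let $T$ be the set of points $x\in\mathbb N^d$ that give equality in (2.2) for every pair $(a^\ell,\ell)$. Proposition 2.2 describes this set explicitly.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1 or Theorem 4.1, a pmf in $\mathcal F$ is minimal if and only if its support is contained in $T$. If each $f_i$ has a finite support of size $n_i$, the minimal pmfs form a nonempty face of the polytope $\mathcal F$. Each extremal point of this face has at most $1+\sum_i(n_i-1)$ support points.*

*Proof.* By exactness, a pmf is minimal if and only if $E(\ell-S)^+=\beta(\ell)$ for all $\ell$. This means that each of the chosen inequalities (2.2) is an equality almost surely. Requiring zero mass outside $T$ defines a face. Finally, the marginal constraints have rank $1+\sum_i(n_i-1)$, and the columns corresponding to the support of an extremal point are linearly independent. ∎

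For Bernoulli margins with common mean $p$, we obtain minimal extremal pmfs with at most $d+1$ support points. If $1<dp<d-1$ they are not exchangeable, because an exchangeable minimal pmf charges every binary vector with sum $\lfloor dp\rfloor$ or $\lceil dp\rceil$. This recovers the existence of the non-exchangeable solutions of Fontana and Semeraro (2022), although not their closed form.

**Remark 3.** Suppose the margins are exact and supported in $\{0,\dots,m\}$. Two variables that are ordered in the convex order and have the same variance have the same law. Hence every minimizer of $E[S^2]$ is minimal. One can be computed by a linear program in the $O(d^2m^2)$ unknowns $P(X_1+\dots+X_{i-1}=s,\ X_i=k)$. The constraints impose the margins and the agreement of successive partial sums, and a joint pmf is recovered by making the partial sums a Markov chain. Padmanabhan and Natarajan (2021) use related formulations for Bernoulli sums.

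### 5.2 Constant sums

Pebody (2018) proved that three nonincreasing pmfs on $\{0,\dots,n\}$ with total mean $n$ admit a constant sum. This settled a conjecture of Kleinberg, Sawin and Speyer, also proved by Norin (2019). Special cases with any number of equal margins appear in Wang and Wang (2011) and Lovász and Sauermann (2019). We allow any number of different margins and a non-integer total mean. The result is a lattice counterpart of the theorem of Wang and Wang (2016) for decreasing densities.

**Corollary 5.2.** *Let $f_1,\dots,f_d$ be nonincreasing on $\mathbb N$, with supports contained in $[0,\mu]$. Then $S^*$ is concentrated on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. In particular, nonincreasing pmfs on $\mathbb N$ admit a constant sum if and only if $\mu$ is an integer and their supports lie in $[0,\mu]$.*

*Proof.* Let $X$ be minimal and let $\ell\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$, so that $X_i\le\ell$ for all $i$. It is enough to show that $P(S<\ell)>0$ implies $P(S>\ell)=0$.

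Assume $P(S<\ell)>0$. Then $\beta(\ell)>0$, and a maximizer $a$ has $L=\ell-|a|\ge1$. Almost surely, $X$ is of type 1 or 2. Put $O_j=\{X_j\ge a_j+L\}$ and $O=\bigcup_jO_j$. On $O_j$ we have $S\ge\ell$ and $X_i\le a_i$ for $i\ne j$, so the $O_j$ are disjoint. Outside $O$ we have $X\ge a$ and $S\le\ell$. Thus

$$E(S-\ell)^+=\sum_jE[X_j-a_j-L;O_j]-\sum_iE[a_i-X_i;O\setminus O_i].$$

Given $O_j$, the variable $X_j-a_j-L$ has a nonincreasing pmf on $\{0,\dots,|a|-a_j\}$. Its conditional mean is therefore at most $(|a|-a_j)/2$.

The event $O\setminus O_i$ contains $\{X_i<a_i\}$ and is contained in $\{X_i\le a_i\}$. Given this event, $X_i$ has a nonincreasing pmf on $\{0,\dots,a_i\}$, so $a_i-X_i$ has conditional mean at least $a_i/2$. Consequently

$$E(S-\ell)^+\le\frac12\sum_j(|a|-a_j)P(O_j)-\frac12\sum_ia_i\sum_{j\ne i}P(O_j)=0.$$

The conditions for a constant sum are necessary because $S$ is an integer and $X_i\le S$. ∎

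### 5.3 Tail bounds

Condition (M) leaves the lowest atom free. Theorem 3.1 therefore applies to upper tails, even when a quantile splits an atom. For an integer $\ell\ge1$ let

$$\theta=\min\Big\{1,\ \min_{a\in\mathbb N^d,\ |a|<\ell}\ \frac1{\ell-|a|}\sum_{i=1}^d\sum_{k=1}^{\ell-|a|}P(X_i\ge a_i+k)\Big\}.$$

**Corollary 5.3.** *Every $X\in\mathcal F$ satisfies $P(S\ge\ell)\le\theta$. Suppose $\theta>0$, and let $c_i$ be the largest integer with $P(X_i\ge c_i)\ge\theta$. If each $f_i$ is nonincreasing on $\{c_i+1,c_i+2,\dots\}$, then*

$$\max_{X\in\mathcal F}P(S\ge\ell)=\theta.$$

*Proof.* By (2.2), $\sum_i\min\{(x_i-a_i)^+,L\}\ge L$ whenever $|x|\ge\ell$. This gives the upper bound.

Define variables $Y_i$ on $\mathbb N$ by $P(Y_i\ge k)=P(X_i\ge c_i+k)/\theta$ for $k\ge1$. Their pmfs satisfy (M). We claim that they can be coupled so that $\sum_iY_i\ge\ell':=\ell-|c|$ almost surely. This is trivial if $\ell'\le0$. Otherwise, for $|a|<\ell'$ and $L=\ell'-|a|$, the definition of $\theta$ applied to $c+a$ gives

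$$\sum_i\sum_{k=1}^LP(Y_i\ge a_i+k)\ge L.$$

So the bound (1.1) for the $Y_i$ vanishes at $\ell'$, and Theorem 3.1 proves the claim.

The pmf of $c_i+Y_i$, multiplied by $\theta$, is pointwise at most $f_i$. Give weight $\theta$ to the law of $c+Y$, and couple the remaining marginal masses arbitrarily. The result lies in $\mathcal F$ and has $P(S\ge\ell)\ge\theta$. ∎

The assumption holds at every threshold under (M). For arbitrary unimodal margins with modes $M_i$, it holds as soon as $\theta\le\min_iP(X_i\ge M_i)$. In these cases the lattice form of the dual bound of Embrechts and Puccetti (2006) is sharp. For Bernoulli margins the corollary reduces to the bound of Rüger (1978).

## 6 Conclusion

The minimal convex sum of Bernoulli variables is a special case of formula (1.2). This formula holds in any dimension for margins with finite means that are nonincreasing on the positive integers, and for the binomial, Poisson and Bernoulli-sum margins of Theorem 4.1. The minimal pmfs are those supported on an explicit set.

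Several questions remain. Proposition 3.4 shows that the formula can fail outside (M), but it does not decide when a minimal sum exists. The fractions $1/4$ and $1/10$ in Theorem 4.1 have not been optimized. In particular, we do not cover three equal Poisson margins with mean above $2$, or three margins $B(m,p)$ with $2/(m+1)<p<1/3$. Finally, the law of the minimal sum is explicit, but we do not have a general closed form for a joint pmf that attains it.

## References

Bernard, C., Jiang, X. and Wang, R. (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics*, 54:93–108.

Bernard, C., Rüschendorf, L., Vanduffel, S. and Yao, J. (2017). How robust is the value-at-risk of credit risk portfolios? *European Journal of Finance*, 23:507–534.

Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2020). Convolution bounds on quantile aggregation. arXiv:2007.09320.

Brown, T. C. and Xia, A. (2001). Stein's method and birth-death processes. *Annals of Probability*, 29:1373–1403.

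Cossette, H., Marceau, E., Mutti, A. and Semeraro, P. (2025). Extremal negative dependence and the strongly Rayleigh property. arXiv:2504.17679.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35:1317–1321.

Dhaene, J. and Denuit, M. (1999). The safest dependence structure among risks. *Insurance: Mathematics and Economics*, 25:11–21.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26:363–397.

Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. *Finance and Stochastics*, 10:341–352.

Fontana, R. and Semeraro, P. (2022). High dimensional Bernoulli distributions: algebraic representation and applications. arXiv:2205.12744.

Fontana, R. and Semeraro, P. (2026). Fréchet classes of high-dimensional Bernoulli distributions. arXiv:2612.11479.

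Jakobsons, E., Han, X. and Wang, R. (2016). General convex order on risk aggregation. *Scandinavian Actuarial Journal*, 2016:713–740.

Lovász, L. M. and Sauermann, L. (2019). A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$. *Proceedings of the London Mathematical Society*, 119:55–103.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7:97–107.

Mutti, A. and Semeraro, P. (2023). Symmetric Bernoulli distributions and minimal dependence copulas. arXiv:2309.17346.

Norin, S. (2019). A distribution on triples with maximum entropy marginal. *Forum of Mathematics, Sigma*, 7:e46.

Padmanabhan, D. and Natarajan, K. (2021). Tree bounds for sums of Bernoulli random variables: a linear optimization approach. *INFORMS Journal on Optimization*, 3:23–45.

Pebody, L. (2018). Proof of a conjecture of Kleinberg-Sawin-Speyer. *Discrete Analysis*. arXiv:1608.05740.

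Puccetti, G. and Wang, R. (2015). Extremal dependence concepts. *Statistical Science*, 30:485–517.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests: "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika*, 25:171–178.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102:1344–1360.

Wang, B. and Wang, R. (2016). Joint mixability. *Mathematics of Operations Research*, 41:808–826.
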